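# Outer limits of subdifferentials with prescribed active gradients: a complete list, and the limits that compose them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be the maximum of finitely many $\mathcal C^1$ functions on $\mathbb R^n$. Cánovas, Henrion, López and Parra estimated the outer limit of $\partial g$ from below and from above in terms of the active gradients. We replace these estimates by necessary and sufficient conditions, with no constraint qualification and no general position assumption.

First, we list all outer limits, and hence all calmness moduli, of the $\mathcal C^1$ systems having exactly the given active gradients. Second, we show that the possible families of limiting active sets of maximal dimension, in a fixed direction, are the unions of connected sets of recursively regular dissections of the exposed face. Every single dissection is realized by convex polynomials. Third, if limits of all dimensions are retained, realizability is undecidable, already in $\mathbb R^4$.

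## 1. Introduction

We study the system
$$\sigma(b):=\{f_i(x)\le b_i,\ i\in I\},\qquad I:=\{1,\dots,m\},\quad f_i\in\mathcal C^1(\mathbb R^n),$$
and its solution set $\mathcal F(b)$. Variables are measured in an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. Parameters are measured in $\|\cdot\|_\infty$. The Euclidean norm is $|\cdot|$, and $a'x$ is the scalar product.

**Definition 1.** The *calmness modulus* $\operatorname{clm}\mathcal F(\bar b,\bar x)$, for $\bar x\in\mathcal F(\bar b)$, is the infimum of the $\kappa\ge0$ such that $d(x,\mathcal F(\bar b))\le\kappa\|b-\bar b\|_\infty$ for all $(b,x)\in\operatorname{gph}\mathcal F$ near $(\bar b,\bar x)$.

Put $g_i:=f_i-\bar b_i$ and $g:=\max_{i\in I}g_i$. We translate $\bar x$ to the origin and discard the inactive constraints, assuming that at least one is active. Thus
$$g_i(0)=0,\qquad \nabla g_i(0)=a_i\qquad(i\in I).\tag{1}$$
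Given $a=(a_1,\dots,a_m)$, let $\mathcal G(a)$ be the class of all $\mathcal C^1$ systems satisfying (1). The letter $g$ denotes both a system and its max-function.

With $I(x):=\{i\in I:g_i(x)=g(x)\}$, the Clarke subdifferential is $\partial g(x)=\operatorname{conv}\{\nabla g_i(x):i\in I(x)\}$. Write
$$P_C:=\operatorname{conv}\{a_i:i\in C\},\qquad P:=P_I=\partial g(0).$$
Let $\Lambda^>(g)$ consist of the sets $C$ for which there are $x_\nu\to0$ with $g(x_\nu)>0$ and $I(x_\nu)=C$. Along such a sequence, $\partial g(x_\nu)\to P_C$ in the Hausdorff metric. Since $I$ is finite,
$$E(g):=\limsup_{x\to0,\ g(x)>0}\partial g(x)=\bigcup_{C\in\Lambda^>(g)}P_C .$$

The following known result explains the interest of this set. We use $1/0=+\infty$ and $1/(+\infty)=0$.

**Theorem A** [FHKO'10]. *One has $\operatorname{clm}\mathcal F(\bar b,0)\le d_*(0,E(g))^{-1}$.*

Li, Meng and Yang [LMY'18] proved equality for lower-$\mathcal C^1$ functions, working with the Euclidean norm.

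## 2. Antecedents and main goals

Let $\mathcal D$ be the family of nonempty $D\subset I$ for which some $d$ satisfies $a_i'd=1$ on $D$ and $a_i'd<1$ on $I\setminus D$. Let $\mathcal D_{AI}$ consist of its members with affinely independent gradients. The family $\mathcal D$ gives the calmness modulus of linear systems [CLPT'14]. The result we improve is the following.

**Theorem B** ([CHLP'16, Theorem 3.2]; Theorem 4 of the authors' presentation). *For $g\in\mathcal G(a)$:*

(i) $\displaystyle\bigcup_{D\in\mathcal D_{AI}}P_D\subset E(g)$;

(ii) $\displaystyle\limsup_{x\to0,\,x\ne0}\partial g(x)\subset\operatorname{bd}P$, *with equality if the gradients on each supporting hyperplane of $P$ are affinely independent.*

Eberhard, Roshchina and Sang [ERS'19, Corollary 3] replaced $\mathcal D_{AI}$ by $\mathcal D$. Their Lemma 1 also removes the hypothesis for equality in (ii). The corresponding lower bound for the calmness modulus is in [LMY'18]. These results leave a gap between the two estimates of $E(g)$. They also do not identify the individual limits of $\partial g(x)$ that cover an affinely dependent face.

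Camacho [Ca'26] states a formula for convex $\mathcal C^2$ systems in terms of gradients and Hessians. We do not use it. Any such formula needs a further hypothesis: the data of $\max\{2x_1,x_1\}$ and $\max\{2x_1,x_1+x_2^4\}$ agree to order three at the origin, but the outer limits are $\{(2,0)\}$ and $[1,2]\times\{0\}$.

Since the gradients do not determine $E(g)$, the strongest statement in terms of them is an exact description of what can occur in $\mathcal G(a)$. Our goals are as follows.

- **Theorem 1** lists all sets $E(g)$ with $g\in\mathcal G(a)$. No constraints may be added in realizing a set. Example 2 shows that the answer is not determined by the combinatorial type of the polytopes involved.
- **Theorem 2** strengthens the covering in Theorem B to a tiling by limits of subdifferentials. It characterizes the families of tiles that can occur in a given direction.
- **Theorem 3** shows that no algorithmic classification exists when the individual limits of all dimensions are recorded.

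We use regular subdivisions [DRS'10] and a variant of the recursively regular subdivisions of Jaume and Rote [JR'13]. The penalization in Lemma 1 follows [ERS'19, Lemma 1]. Example 2 is built on Schönhardt's twisted prism [Sc'28].

## 3. Outer limits of subdifferentials

Add an index $0$ with $a_0:=0$ and $g_0:\equiv0$, and put $J:=I\cup\{0\}$. Then $g(x)>0$ exactly when the index $0$ does not attain $\max_{i\in J}g_i(x)$.

### The polyhedral ingredients

**Definition 2.** For nonempty $C\subset J$ and heights $c\in\mathbb R^C$, the *cells* of $(C,c)$ are the sets
$$C[c,u]:=\operatorname*{argmax}_{i\in C}\,(a_i'u+c_i),\qquad u\in\mathbb R^n.$$
If $0\in C$, the *outer part* $O(C,c)$ is the union of the polytopes $P_B$ over the cells $B$ of $(C,c)$ with $0\notin B$.

Thus $O(J,0)=\bigcup_{D\in\mathcal D}P_D$ is the known lower estimate. If $B=C[c,u]$, then $B[0,w]=C[c,u+sw]$ for small $s>0$. Hence
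$$O(B,0)\subset O(C,c)\quad\text{for every cell $B$ of $(C,c)$ with }0\in B.\tag{2}$$

**Definition 3.** A *flag* of length $k\ge0$ is a sequence $\tau=((C_j,c^j))_{j=0}^k$, with $0\in C_j\subset J$ and $c^j\in\mathbb R^{C_j}$, such that
$$(C_0,c^0)=(J,0),\qquad C_{j+1}=C_j[c^j,u_j]\quad(0\le j<k)$$
for some vectors $u_j$ with $u_0\ne0$. Put $O(\tau):=\bigcup_{j=0}^kO(C_j,c^j)$.

### The nonlinear differentiable case

**Theorem 1.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be arbitrary. For $E\subset\mathbb R^n$, the following are equivalent:*

(i) *$E=E(g)$ for some $g\in\mathcal G(a)$;*

(ii) *$E=\bigcup_{\tau\in\mathcal T}O(\tau)$ for a nonempty finite set $\mathcal T$ of flags;*

(iii) *$E=E(g)$ for a $\mathcal C^\infty$ system in which each $g_i(x)-a_i'x$ vanishes to infinite order at $0$.*

*Flags of length at most $m$ suffice.*

The systems in (iii) need not be convex. The proof uses two lemmas.

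**Lemma 1.** *Let $g\in\mathcal G(a)$, $G:=\max_{i\in J}g_i$, $x_\nu\to0$ and $0<\rho_\nu\to0$. Let $0\in C\subset J$ and $c\in\mathbb R^C$. Suppose that $(g_i(x_\nu)-G(x_\nu))/\rho_\nu$ tends to $c_i$ for $i\in C$ and to $-\infty$ for $i\in J\setminus C$. Then $O(C,c)\subset E(g)$. In particular, $O(J,0)\subset E(g)$.*

*Proof.* Put $h_{\nu,i}(w):=(g_i(x_\nu+\rho_\nu w)-G(x_\nu))/\rho_\nu$. Since the gradients are continuous, $h_{\nu,i}(w)$ tends to $a_i'w+c_i$ for $i\in C$ and to $-\infty$ otherwise, uniformly on bounded sets.

Let $B=C[c,u]$ omit $0$, and let $v\in P_B$. Then $v$ is a subgradient at $u$ of $h(w):=\max_{i\in C}(a_i'w+c_i)$. So $u$ is the unique minimizer of $h(w)-v'w+|w-u|^2$. Consequently, minimizers $w_\nu$ of
$$\max_{i\in J}h_{\nu,i}(w)-v'w+|w-u|^2$$
over $|w-u|\le1$ converge to $u$.

For large $\nu$, only indices of $B$ attain the maximum at $w_\nu$. Hence $y_\nu:=x_\nu+\rho_\nu w_\nu$ satisfies $g(y_\nu)>0$. Fermat's rule gives $v-2(w_\nu-u)\in\partial g(y_\nu)$, so $v\in E(g)$. For the last assertion, take $x_\nu=0$. ∎

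For a $\mathcal C^\infty$ family $\phi=(\phi_i)_{i\in J}$, put $J_\phi(x):=\operatorname{argmax}_{i\in J}\phi_i(x)$. Call $p$ an *affine point* of $\phi$ if all the functions $\phi_i(x)-a_i'x$ are constant near $p$.

The next lemma inserts prescribed heights at an affine point. The function with index $0$ is raised on the transition region, which prevents unwanted cells from appearing there.

**Lemma 2.** *Let $p$ be an affine point of $\phi$ with $0\in C:=J_\phi(p)$. Let $c\in\mathbb R^C$, $N\in\mathbb N$, and let $U$ be a neighborhood of $p$. There is a $\mathcal C^\infty$ family $\psi$, with $\psi-\phi$ compactly supported in $U$ and arbitrarily small in the $\mathcal C^N$ norm, such that:*

(a) *if $\psi(x)\ne\phi(x)$ and $0\notin J_\psi(x)$, then $P_{J_\psi(x)}\subset O(C,0)\cup O(C,c)$;*

(b) *every cell of $(C,c)$ equals $J_\psi(\tilde p)$ for some affine point $\tilde p\in U$ of $\psi$.*

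*Proof.* Let $e^0\in\mathbb R^C$ be the unit vector of index $0$. We claim that, for large $M$,
$$O(C,\theta c+Me^0)\subset O(C,0)\qquad\text{for all }\theta\in[0,1].\tag{3}$$
For nonempty $B\subset C\setminus\{0\}$, consider the system
$$a_i'w=1\quad(i\in B),\qquad a_l'w\le1\quad(l\in C\setminus\{0\}).\tag{4}$$
If it is consistent, then $P_B\subset O(C,0)$. If it is inconsistent, it remains so under small changes of its right-hand side, because finitely generated cones are closed.

Now let $B=C[\theta c+Me^0,u]$ omit $0$. The corresponding maximal value $\mu$ exceeds $M-\|c\|_\infty$. Thus $w=u/\mu$ solves (4) with right-hand sides changed by at most $\|c\|_\infty/(M-\|c\|_\infty)$. There are finitely many $B$, so (3) follows. Fix such an $M$.

Choose a closed ball in $U$, centered at $p$, on which all $\phi_i(x)-a_i'x$ are constant and $J_\phi(x)\subset C$. Take smooth functions $\chi,\eta$ with values in $[0,1]$, supported in this ball. Choose them so that $\chi=1$ and $\eta=0$ near $p$, and $\eta=1$ wherever $0<\chi<1$. Define
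$$\psi_i:=\phi_i+\delta(\chi c_i+M\eta e^0_i)\quad(i\in C),\qquad \psi_i:=\phi_i\quad(i\notin C).$$
For small $\delta>0$ and $x$ in the ball,
$$J_\psi(x)=C\big[\chi(x)c+M\eta(x)e^0,\ (x-p)/\delta\big].$$

Suppose this set omits $0$. If $\chi(x)\in\{0,1\}$, removing the term $M\eta(x)e^0$ leaves it unchanged, so it is a cell of $(C,0)$ or $(C,c)$. Otherwise (3) applies. This proves (a).

For (b), choose one $u$ for each cell $C[c,u]$ and take $\tilde p=p+\delta u$, with $\delta$ small. ∎

*Proof of Theorem 1.* (i)⇒(ii). Let $B\in\Lambda^>(g)$. We construct a flag $\tau$ with $P_B\subset O(\tau)\subset E(g)$. These flags, together with the flag of length $0$, give (ii).

Choose $x_\nu\to0$ with $g(x_\nu)>0$, $I(x_\nu)=B$ and $x_\nu/|x_\nu|\to u_0$. The gaps
$$\gamma_i^\nu:=g(x_\nu)-g_i(x_\nu)\ge0\qquad(i\in J)$$
vanish exactly on $B$. Put $C_1:=J[0,u_0]$. The quotient $\gamma_i^\nu/|x_\nu|$ tends to zero on $C_1$ and to a positive number elsewhere. So the following holds for $j=1$:
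$$B\subset C_j,\qquad \max_{i\in C_j}\gamma_i^\nu=o(\gamma_l^\nu)\quad\text{for all }l\in J\setminus C_j.\tag{5}$$

Suppose that (5) holds and $0\in C_j$. Then $\rho_\nu:=\max_{i\in C_j}\gamma_i^\nu$ is positive and tends to zero. Along a subsequence, the limits
$$c_i^j:=-\lim_\nu\gamma_i^\nu/\rho_\nu\in[-1,0]\qquad(i\in C_j)$$
exist. Lemma 1 gives $O(C_j,c^j)\subset E(g)$. The set $C_{j+1}:=C_j[c^j,0]=\{i\in C_j:c_i^j=0\}$ is a proper subset of $C_j$ and again satisfies (5).

The process stops at some $k\le m$ with $0\notin C_{k+1}$. Then $P_B\subset P_{C_{k+1}}\subset O(C_k,c^k)$, as required.

(ii)⇒(iii). Consider first one flag $\tau$ of length $k\ge1$, a point $p=tu_0$ with $t>0$, and an open ball $U$ around $p$. Start with $\phi_i(x)=a_i'x$, so that $J_\phi(p)=C_1$.

Apply Lemma 2 at $p$ with heights $c^1$. Apply it next, with heights $c^2$, at an affine point whose active set is $C_2$, and continue in this way. At each stage, record one point realizing each cell that omits $0$. Choose all later neighborhoods inside $U$ and away from the recorded points.

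By (2), we obtain a perturbation supported in $U$, arbitrarily small in any given $\mathcal C^N$ norm, with two properties:

- every active set omitting $0$ has its polytope in $O(\tau)$;
- every cell of $(C_j,c^j)$, $1\le j\le k$, that omits $0$ is active somewhere in $U$.

Now list the flags of $\mathcal T$ in an infinite periodic sequence. For the $\nu$th flag, use $|p|=2^{-\nu}$, a ball of radius $2^{-\nu-2}$, and a perturbation $R^\nu$ of $\mathcal C^\nu$ norm at most $2^{-\nu}$. For a flag of length $0$, take $R^\nu=0$. The balls are disjoint. The sum $R:=\sum_\nu R^\nu$ is $\mathcal C^\infty$ and vanishes to infinite order at $0$.

Put $g_i(x):=a_i'x+R_i(x)-R_0(x)$. Subtracting $R_0$ changes no active set and restores $g_0\equiv0$. The first property gives $E(g)\subset E$. The second, together with $O(J,0)\subset E(g)$, gives the reverse inclusion.

(iii)⇒(i) is immediate. ∎

**Remark 1.** There are finitely many sets $O(\tau)$, each a union of polytopes $P_C$. For rational gradients they can be listed algorithmically. Indeed, the existence of heights having a prescribed family of cells is a first-order statement over the reals.

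**Corollary 1 (The possible calmness moduli).** *For any norm on $\mathbb R^n$, the calmness moduli of the systems in $\mathcal G(a)$ are exactly the numbers $d_*(0,O(\tau))^{-1}$, where $\tau$ ranges over the flags.*

*Proof.* By Theorem 1, it suffices to have equality in Theorem A. We check this known fact for an arbitrary norm. Let $v=\sum_{i\in C}\lambda_ia_i$ be a convex combination, where $C\in\Lambda^>(g)$ is realized along $x_\nu$. Let $y_\nu$ be a feasible point nearest to $x_\nu$. Then $y_\nu\to0$ and
$$g(x_\nu)\le\sum_{i\in C}\lambda_i\big(g_i(x_\nu)-g_i(y_\nu)\big)\le(\|v\|_*+o(1))\,\|x_\nu-y_\nu\|.$$
The point $x_\nu$ becomes feasible when all right-hand sides increase by $g(x_\nu)$. Hence the modulus is at least $1/\|v\|_*$. ∎

**Example 1.** The nonlinear example in the presentation of [CHLP'16] has $a_1=(4,2)$, $a_2=(-4,0)$ and $a_3=(-1,0)$. Here $O(J,0)=[a_1,a_2]$, and $C_1$ is $\{0\}$, $\{0,1\}$ or $\{0,2,3\}$. Only the last choice can enlarge the outer part, and it can add only $[a_2,a_3]$.

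So exactly two outer limits are possible: $[a_1,a_2]$ and $[a_1,a_2]\cup[a_2,a_3]$. In particular, every $\mathcal C^1$ system with these active gradients has Euclidean calmness modulus $\sqrt{17}/4$.

## 4. Limits of subdifferentials of maximal dimension

Fix a unit vector $d$ and put
$$D:=I[0,d],\qquad W:=\operatorname{span}\{a_i-a_j:i,j\in D\}.$$
Then $P_D$ is the face of $P$ exposed by $d$, and $d\in W^\perp$. Call a nonempty $C\subset D$ *full* if $\dim P_C=\dim W$.

If $x_\nu\to0$ and $x_\nu/|x_\nu|\to d$, then $I(x_\nu)\subset D$ eventually. Let $\Lambda(g,d)$ be the family of full sets $C$ such that $I(x_\nu)=C$ along some such sequence.

For full $B$ and $c\in\mathbb R^B$, let $\mathcal R(B,c)$ be the family of full cells of $(B,c)$. These are the maximal cells of a regular subdivision. Their polytopes cover $P_B$ and have disjoint relative interiors, and every cell is a face of one of them [DRS'10, Chapter 2]. Each full cell equals $B[c,w]$ for exactly one $w\in W$.

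**Definition 4.** The *recursively regular dissections*, or *recursive dissections*, of the full sets $B$ are generated by two rules:

- $\{B\}$ is a recursive dissection of $B$;
- given $c\in\mathbb R^B$ and a recursive dissection of each member of $\mathcal R(B,c)$, their union is a recursive dissection of $B$.

Write $\mathcal S_1\preceq\mathcal S_2$ if every member of $\mathcal S_1$ is a subset of a member of $\mathcal S_2$. A set of recursive dissections is *connected* if any two of its elements are joined, within the set, by a sequence whose consecutive terms are comparable.

Unlike [JR'13], we keep the indices and do not require the polytopes to meet face to face.

**Theorem 2.** *Let $a_1,\dots,a_m$ and the unit vector $d$ be arbitrary.*

(i) *A family of subsets of $D$ equals $\Lambda(g,d)$ for some $g\in\mathcal G(a)$ if and only if it is the union of a nonempty connected set of recursive dissections of $D$.*

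(ii) *Every recursive dissection of $D$ equals $\Lambda(g,d)$ for some $g\in\mathcal G(a)$ whose functions $g_i$ are convex polynomials.*

**Remark 2.** By (i), the face $P_D$ is always tiled by Hausdorff limits of $\partial g(x)$. If $\max_i a_i'd>0$, these limits are taken from $\{g>0\}$. This implies Theorem B(i) with $\mathcal D$ in place of $\mathcal D_{AI}$, and equality in Theorem B(ii). Under affine independence, the only recursive dissection is $\{D\}$.

### Finite models

Choose a finite set $V\subset P_D$ that meets $P_C$ for every full $C$ and avoids $P_C$ for every other $C\subset D$. The relative boundary of a full polytope is a union of non-full ones. Hence there is $\beta>0$ such that, for $v\in V$ and nonempty $C\subset D$,
$$v+\beta\mathbb B_W\subset P_C\qquad\text{or}\qquad \operatorname{dist}(v,P_C)>\beta.\tag{6}$$
Here $\mathbb B_W$ is the Euclidean unit ball of $W$, and the distance is Euclidean. In a recursive dissection of $D$, each $v\in V$ lies in exactly one polytope.

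Let $u,\tilde u\in W$ and $r,\tilde r\in\mathbb R^D$ satisfy $\|r-\tilde r\|_\infty\le\frac\beta4|u-\tilde u|$. For $i\in D[r,u]$ and $j\in D[\tilde r,\tilde u]$, adding the two maximality inequalities gives
$$(a_i-a_j)'(u-\tilde u)\ge-\tfrac\beta2|u-\tilde u|.$$
Taking convex combinations and using (6), we obtain
$$(v-w)'(u-\tilde u)\ge\tfrac\beta2|u-\tilde u|\qquad\big(v\in V\cap P_{D[r,u]},\ \ w\in P_{D[\tilde r,\tilde u]}\big).\tag{7}$$

For $0<\varepsilon\le\beta/4$, an *$\varepsilon$-model* is a family $(u_v,r_v)_{v\in V}$ in $W\times\mathbb R^D$ such that, with $C_v:=D[r_v,u_v]$,
$$v\in P_{C_v},\qquad \|r_v-r_w\|_\infty\le\varepsilon|u_v-u_w|\qquad(v,w\in V).$$
Its *type* is $\{C_v:v\in V\}$. By the definition and (7), $u_v=u_w$ if and only if $C_v=C_w$.

**Lemma 3.** *There is $\varepsilon_0\in(0,\beta/4]$ such that the type of every $\varepsilon_0$-model is a recursive dissection of $D$. Conversely, every recursive dissection of $D$ is the type of $\varepsilon$-models with arbitrarily small $\varepsilon$.*

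*Proof.* We first prove the following claim. Let $\mathcal S$ be a nonempty family of full subsets of a full set $B$. Suppose that, for every $\varepsilon>0$, there are $(u_C,r_C)\in W\times\mathbb R^B$, $C\in\mathcal S$, with
$$B[r_C,u_C]=C,\qquad \|r_C-r_{\tilde C}\|_\infty\le\varepsilon|u_C-u_{\tilde C}|.\tag{8}$$
Then $\mathcal S$ is a subfamily of a recursive dissection of $B$.

We use induction on $|\mathcal S|$. If $\mathcal S=\{C\}$, take $\mathcal R(B,r_C)$. Otherwise the points $u_C$ are pairwise distinct, by (8). Fix $C_*\in\mathcal S$ and put
$$\lambda:=\max_C|u_C-u_{C_*}|,\qquad \mu:=\max_{i\in B}(a_i'u_{C_*}+r_{C_*,i}).$$
Replace $u_C$ by $(u_C-u_{C_*})/\lambda$, and $r_{C,i}$ by $(r_{C,i}+a_i'u_{C_*}-\mu)/\lambda$. This preserves (8) and yields
$$u_{C_*}=0,\qquad \max_C|u_C|=1,\qquad \max_ir_{C_*,i}=0.$$

Along a sequence $\varepsilon\to0$, we may assume $u_C\to\bar u_C$ and $r_{C_*}\to c\in[-\infty,0]^B$, with $\max_ic_i=0$. By (8), every $r_C$ tends to $c$. Hence $C\subset\operatorname{argmax}_{i\in B}(a_i'\bar u_C+c_i)$. Replace the entries $-\infty$ by real numbers so negative that these finitely many argmax sets do not change.

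Each $B[c,\bar u_C]$ now belongs to $\mathcal R(B,c)$, and distinct points $\bar u_C$ give distinct cells. Group the members of $\mathcal S$ according to $\bar u_C$. There are at least two groups. After restricting the heights, each group satisfies (8) with $B$ replaced by its cell. Apply the induction hypothesis in these cells and leave the remaining cells undivided. This proves the claim.

Suppose now that $\mathcal S$ is the type of $\varepsilon$-models for arbitrarily small $\varepsilon$. By the claim, it is contained in a recursive dissection of $D$. Its polytopes cover $V$, so it is the whole dissection. There are finitely many possible types, and the existence of $\varepsilon_0$ follows.

For the converse, represent a recursive dissection as the leaves of a finite tree with root $D$. An internal node $B$ has heights $c^B$, extended by zero to $D$. Its children are the full cells $C=B[c^B,w_C]$, with $w_C\in W$. Fix positive integers $N_0<N_1<\cdots$. For a leaf $C$ with path $D=B_0,\dots,B_k=C$, put
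$$u_C(t):=\sum_{j<k}t^{N_j}w_{B_{j+1}},\qquad r_C(t):=\sum_{j<k}t^{N_j}c^{B_j}.\tag{9}$$
For small $t>0$, maximizing $a_i'u_C(t)+r_{C,i}(t)$ is lexicographic in the powers of $t$. It selects $B_1$, then $B_2$, and finally $C$. Thus $D[r_C(t),u_C(t)]=C$.

If the last common ancestor of two leaves has depth $j$, their points differ by a vector of exact order $t^{N_j}$, while their heights differ by $O(t^{N_{j+1}})$. Assigning to each $v$ the data of its leaf gives the required models as $t\downarrow0$. ∎

### The nonlinear differentiable case

For $g\in\mathcal G(a)$, put $D(x):=\operatorname{argmax}_{i\in D}g_i(x)$.

**Lemma 4.** *There is $\rho>0$ such that, for all $z\in W^\perp$ near $0$, the full sets among $D(z+u)$, $u\in\rho\mathbb B_W$, form a recursive dissection $\mathcal S_g(z)$ of $D$. The member whose polytope contains $v\in V$ occurs at exactly one point $u=u_v(z)$. Moreover, $u_v$ is continuous, $u_v(z)=o(|z|)$, and $\mathcal S_g(\tilde z)\preceq\mathcal S_g(z)$ for $\tilde z$ near $z$.*

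*Proof.* Put $R_i(x):=g_i(x)-a_i'x$ for $i\in D$. Choose $\rho$ so that $|\nabla R_i|\le\varepsilon_0$ on $|x|\le2\rho$. Since $a_i'z$ does not depend on $i\in D$, we have $D(z+u)=D[R(z+u),u]$.

For $v\in V$, minimize
$$\Phi(u):=\max_{i\in D}\big(a_i'u+R_i(z+u)\big)-v'u$$
on $\rho\mathbb B_W$. By (6), $\Phi(u)\ge\frac34\beta|u|-\|R(z)\|_\infty$, whereas $\Phi(0)\le\|R(z)\|_\infty$. A minimizer therefore satisfies
$$|u_v|\le3\|R(z)\|_\infty/\beta=o(|z|),$$
and it is interior for small $z$.

The vectors $a_i-v$ lie in $W$, so Fermat's rule on $W$ gives $\operatorname{dist}(v,P_{D(z+u_v)})\le\varepsilon_0$. By (6), $v\in P_{D(z+u_v)}$. Hence $(u_v,R(z+u_v))_{v\in V}$ is an $\varepsilon_0$-model, and its type is a recursive dissection.

If $D(z+u)$ is full, its polytope contains some $v\in V$. Inequality (7) with $w=v$ then gives $u=u_v$. This proves the first two assertions.

Finally, let $z_\nu\to z$ and, along a subsequence, $u_v(z_\nu)\to u$. Eventually $D(z_\nu+u_v(z_\nu))\subset D(z+u)$, so $u=u_v(z)$ by uniqueness. This gives both continuity and refinement. ∎

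*Proof of Theorem 2.* **Necessity in (i).** For small $\delta>0$, the set
$$Z_\delta:=\{z\in W^\perp:\ 0<|z|<\delta,\ \big|z/|z|-d\big|<\delta\}$$
is connected. The finite nonempty sets $\{\mathcal S_g(z):z\in Z_\delta\}$ shrink as $\delta\downarrow0$, so they eventually equal a fixed set $\mathfrak S_g$. By Lemma 4, the connected component of $\mathcal S_g(z)$ in $\mathfrak S_g$ is locally constant in $z$. Hence $\mathfrak S_g$ is connected. We claim that
$$\Lambda(g,d)=\bigcup_{\mathcal S\in\mathfrak S_g}\mathcal S.\tag{10}$$

If $x_\nu\to0$ in direction $d$, then eventually $I(x_\nu)=D(x_\nu)$ and the projection of $x_\nu$ on $W^\perp$ lies in $Z_\delta$. This gives one inclusion. Conversely, each $\mathcal S\in\mathfrak S_g$ equals $\mathcal S_g(z_\nu)$ for some $z_\nu\in Z_{1/\nu}$. The points $z_\nu+u_v(z_\nu)$ tend to $0$ in direction $d$, which gives the other.

**Sufficiency in (i).** Let $\mathfrak S$ be nonempty and connected. Choose a sequence $\mathcal S_1,\mathcal S_2,\dots$ in $\mathfrak S$, with consecutive terms comparable, that visits every element infinitely often.

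Define $\mathcal S(t):=\mathcal S_\nu$ for $1/(\nu+1)<t<1/\nu$. At $t=1/(\nu+1)$, take the coarser of $\mathcal S_\nu$ and $\mathcal S_{\nu+1}$. For each $\mathcal S\in\mathfrak S$, the set
$$T_{\mathcal S}:=\{t\in(0,1):\mathcal S(t)\preceq\mathcal S\}$$
is open. Cover it by countably many open intervals whose closures lie in it. Enumerate all these intervals as $U_\mu$, $\mu\in\mathbb N$, and let $\mathcal S^\mu$ be the associated dissections.

By Lemma 3, choose $\varepsilon_\mu$-models $(u^\mu_v,r^\mu_v)_v$ of type $\mathcal S^\mu$, with $\varepsilon_\mu\to0$. Take smooth $\theta_\mu\ge0$, positive exactly on $U_\mu$, and so small that
$$(u_v(t),r_v(t)):=\sum_\mu\theta_\mu(t)\,(u^\mu_v,r^\mu_v)$$
converges in $\mathcal C^1(\mathbb R)$. These curves vanish for $t\le0$.

Fix $t\in(0,1)$, and let $C_v(t)$ be the member of $\mathcal S(t)$ whose polytope contains $v$. Whenever $\theta_\mu(t)>0$, we have $C_v(t)\subset D[r^\mu_v,u^\mu_v]$, with equality for at least one such $\mu$. Summing gives
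$$D[r_v(t),u_v(t)]=C_v(t).\tag{11}$$

We next examine points where two curves meet. Suppose $u_v(t_*)=u_w(t_*)$, and put $\kappa_\mu:=(v-w)'(u^\mu_v-u^\mu_w)$. By (7), $\kappa_\mu\ge\frac\beta2|u^\mu_v-u^\mu_w|$. Thus $\kappa_\mu>0$ exactly when $\mathcal S^\mu$ separates $v$ and $w$.

Since $\sum_\mu\theta_\mu(t_*)\kappa_\mu=0$, we have $t_*\notin T_{\mathcal S}$ for every separating $\mathcal S\in\mathfrak S$. So each $\theta_\mu$ with $\kappa_\mu>0$ vanishes on a neighborhood of $t_*$. As $\varepsilon_\mu\to0$, it follows that, for $t\to t_*$,
$$\|r_v(t)-r_w(t)\|_\infty\le\frac2\beta\sum_\mu\varepsilon_\mu\theta_\mu(t)\kappa_\mu\le o(1)\sum_\mu\theta_\mu(t)\kappa_\mu\le o(1)\,|u_v(t)-u_w(t)|.\tag{12}$$
In particular, $r_v$ and $r_w$ have the same value and the same derivative at $t_*$.

On the compact set $\Gamma:=\{(t,u_v(t)):0\le t\le\frac12,\ v\in V\}$, prescribe the value $r_v(t)$, the $t$-derivative $\dot r_v(t)$, and the $u$-derivative $0$. These data are well defined and continuous. By Whitney's theorem [Wh'34], they extend to a $\mathcal C^1$ function provided that the first-order Taylor remainder between $p,q\in\Gamma$ is $o(|p-q|)$ uniformly.

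By compactness, it suffices to check this for $p=(t,u_v(t))$ and $q=(s,u_w(s))$ tending to a common point. The remainder is
$$r_w(s)-r_v(t)-\dot r_v(t)(s-t)=\big(r_w(s)-r_v(s)\big)+o(|s-t|).$$
Since $|u_w(s)-u_v(s)|=O(|p-q|)$, estimate (12) shows that it is $o(|p-q|)$.

Let $R:\mathbb R\times W\to\mathbb R^D$ be the extension. Its value and derivative vanish at the origin. With $\Pi$ the orthogonal projection onto $W$, put
$$g_i(x):=a_i'x+R_i(d'x,\Pi x)\quad(i\in D),\qquad g_i(x):=a_i'x\quad(i\notin D).$$
Then $g\in\mathcal G(a)$. By (11), $\mathcal S(d'z)\subset\mathcal S_g(z)$ for $z\in Z_\delta$ and small $\delta$. Both families are dissections of $D$, so they coincide. Thus $\mathfrak S_g=\mathfrak S$, and (10) applies.

**Proof of (ii).** Use the tree and the curves (9). Let $L$ be the number of leaves, and choose $N_0=2$ and $N_j=LN_{j-1}+2$. Take a linear form $\ell$ on $W$ that separates the vectors $w_C$ of the children of each node. The numbers $\xi_C(t):=\ell(u_C(t))$, for the leaves $C$, are distinct for small $t>0$.

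For an internal node $B$, let $H_B(t,\cdot)$ be the polynomial of degree less than $L$ that equals $1$ at $\xi_C(t)$ for the leaves below $B$, and $0$ at the other $\xi_C(t)$. Its coefficients are rational functions of $t$. For the root, $H_B=1$.

Suppose $B$ has depth $j\ge1$. The interpolation nodes below $B$ have diameter $O(t^{N_j})$, and their distance from the other nodes is at least a positive multiple of $t^{N_{j-1}}$. Enclose just the former by a circle in $\mathbb C$ whose radius and distance from the set of nodes both have order $t^{N_{j-1}}$. Each divided difference of the interpolation data has the form
$$\frac1{2\pi\mathrm i}\oint\frac{\mathrm d\xi}{\prod_C(\xi-\xi_C(t))},$$
with at most $L$ factors. Newton's formula shows that the coefficients of $H_B$ are $O(t^{-LN_{j-1}})$.

Consequently,
$$R(t,\xi):=\sum_{B\text{ internal}}t^{N_{\operatorname{depth}B}}\,H_B(t,\xi)\,c^B$$
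has rational coefficients that are $O(t^2)$, and $R(t,\xi_C(t))=r_C(t)$. These coefficients have a common polynomial denominator $q$ with $q(0)=1$. Set $R_i:=0$ for $i\notin D$, and
$$g_i(x):=q(d'x)\big(a_i'x+R_i(d'x,\ell(\Pi x))\big).$$
These polynomials satisfy (1). As above, $\mathcal S_g(z)$ is the given dissection throughout $Z_\delta$ for small $\delta$, so (10) applies.

Finally, add $M(|x|^2+|x|^{2N})$ to every $g_i$, where $2N$ exceeds all their degrees. This preserves (1) and all active sets, and it makes the polynomials convex for large $M$. ∎

**Example 2 (An arbitrarily small twist can destroy realizability).** Let $n=4$, and take gradients in $\mathbb R^3\times\{0\}\equiv\mathbb R^3$. For $j=1,2,3$, read modulo $3$, put $\alpha_j=2\pi j/3$ and
$$p_j:=(\cos\alpha_j,\sin\alpha_j,1),\qquad q_j:=(\cos(\alpha_j+\theta),\sin(\alpha_j+\theta),-1).$$
These six vectors sum to zero, and
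$$\lambda(p_j+q_{j+1})=p_{j+1}+q_j,\qquad \lambda:=\frac{\cos(\pi/3-\theta/2)}{\cos(\pi/3+\theta/2)}.\tag{13}$$
Fix $\mu_1<\mu_2<\mu_3$ close to $1$, and then take $\theta\ge0$ small. The gradients are $\hat p_j:=p_j/\mu_j$ and $q_j$. We identify each index with its gradient.

The polytope $P$ is a slightly deformed prism around the origin. By (13), its lateral rectangles break along $[\hat p_1,q_2]$, $[\hat p_2,q_3]$ and $[\hat p_1,q_3]$. Put
$$T:=\operatorname{conv}\{\hat p_3,\hat p_1,q_3,q_1\},\qquad E^*:=\operatorname{rbd}P\cup T,$$
where $\operatorname{rbd}P=O(J,0)$ is the relative boundary. The set $E^*$ is a union of polytopes $P_C$ and satisfies both known estimates. We show that *it is an outer limit for $\theta=0$, but not for small $\theta>0$.*

Let $\theta=0$. Take $u_0=(0,0,0,1)$, so that $C_1=J$. Give $0,\hat p_j,q_j$ the heights $0,-1/\mu_j,-1$. Adjoining $0$ to the indices of any facet of the undeformed prism gives a full cell. These five cells cover $P$, so the outer part is still $\operatorname{rbd}P$. Let $C_2$ be the cell consisting of $0$ and the vertices of $T$. Give $0$ the height $-1$ and its other indices the height $0$. The resulting flag has $O(\tau)=E^*$.

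Let $\theta>0$, and suppose that $E(g)=E^*$. The vertex set of $T$ is the only index set spanning a three-dimensional polytope in $E^*$. It must therefore be active along a sequence with $g>0$, whose limiting direction is necessarily $\pm(0,0,0,1)$. Apply Theorem 2 to the extended system $(g_i)_{i\in J}$. We obtain a recursive dissection $\mathcal S$ of $J$ whose only member omitting $0$ is the vertex set of $T$.

Each triangle $\operatorname{conv}\{\hat p_j,\hat p_{j+1},q_{j+1}\}$ lies on the relative boundary of $\operatorname{cl}(P\setminus T)$, and its plane contains no other gradient. It is therefore a facet of a member of $\mathcal S$ containing $0$.

Since $\mathcal S\ne\{J\}$, it refines some $\mathcal R(J,c)\ne\{J\}$. Normalize $c_0=0$, and put $h_j:=-\mu_jc_{\hat p_j}$ and $k_j:=-c_{q_j}$. For each $j$, there is then a vector $u$ with
$$p_l'u\le h_l,\qquad q_l'u\le k_l\qquad(l=1,2,3),\tag{14}$$
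and with equality for $p_j$ and $q_{j+1}$. By (13), $\lambda(h_j+k_{j+1})\le h_{j+1}+k_j$.

Summing over $j$ gives $\lambda H\le H$, where $H:=\sum_j(h_j+k_j)$. Summing (14) gives $H\ge0$. As $\lambda>1$, we get $H=0$, so all six inequalities (14) are equalities. Thus $J$ is a cell of $(J,c)$, a contradiction.

## 5. Limits of subdifferentials of arbitrary dimension

Theorems 1 and 2 give finite criteria for the union of the limits and for the limits of maximal dimension in a direction. No algorithmic criterion exists for the whole family.

**Theorem 3.** *There is no algorithm that, given pairwise distinct $a_1,\dots,a_m\in\mathbb Q^4$ with $0\in\operatorname{int}P$ and a family $\mathcal P$ of polytopes of the form $P_C$, decides whether $\mathcal P=\{P_C:C\in\Lambda^>(g)\}$ for some $g\in\mathcal G(a)$.*

We use two classical facts.

- By the Novikov–Boone theorem, there is a finite simplicial complex $K$ for which no algorithm decides whether a closed edge path is null-homotopic [Ro'95, Chapters 11–12].
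- If two continuous maps from a closed subset of a metric space into $|K|$ are homotopic, and one extends continuously to the whole space, then so does the other [Bo'67, Chapter IV].

*Proof.* Let $e_1,\dots,e_N$, $N\ge3$, be a closed edge path in $K$. List the simplices of $K$ as $\sigma_2,\dots,\sigma_{M-1}$, in order of nonincreasing dimension. Let $w_1,\dots,w_N$ be the consecutive vertices of a rational convex polygon with $0$ in its interior. Put
$$\omega(y):=\max_jw_j'y,\qquad \Gamma_j:=\{y\in\mathbb R^2:|y|=1,\ w_j'y=\omega(y)\}.$$
Represent the path by a map $\gamma$ on the unit circle that traverses $e_j$ along $\Gamma_j$ and is constant near the endpoints of these arcs. It maps a neighborhood of $\Gamma_j$ into $e_j$.

Write $x=(s,y,h)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and take the gradients
$$a_k:=(k,0,1)\quad(k\in D:=\{1,\dots,M\}),\qquad a_{M+j}:=(0,w_j,0)\quad(1\le j\le N).$$
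Call $C$ *admissible* if $|C\cap D|\le1$, or if $k:=\min(C\cap D)$ and $l:=\max(C\cap D)$ satisfy:

1. $(k,l)\ne(1,M)$;
2. if $1<k<l<M$, then $\sigma_k\supset\sigma_l$;
3. if $k=1$ and $M+j\in C$, then $\sigma_l\subset e_j$.

Admissibility depends only on $P_C$. We shall prove the following equivalence.

(∗) *The loop $\gamma$ is null-homotopic if and only if some $g\in\mathcal G(a)$ has $I(x)$ admissible for all $x\ne0$ near $0$.*

This suffices. Subtracting a common linear function changes no active set, and can move the mean of the gradients to $0$. Then $0\in\operatorname{int}P$, so $g>0$ on a punctured neighborhood of $0$. An algorithm as in the statement, run on all subfamilies of the translated admissible polytopes, would therefore decide whether $\gamma$ is null-homotopic.

**From a null-homotopy to a system.** Choose a continuous $\phi:\mathbb R^2\to|K|$ with $\phi(y)=\gamma(y/|y|)$ for $\omega(y)\ge\frac12$. Let $\lambda_l(y)$ be the coordinate of $\phi(y)$ at the barycenter of $\sigma_l$, in the barycentric subdivision of $K$. The simplices with $\lambda_l(y)>0$ form a nonempty chain of faces of the smallest simplex containing $\phi(y)$.

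Take smooth $\theta_l\ge0$, positive exactly on $\{\lambda_l>0,\ \omega<2\}$. Define $g_{M+j}(x):=w_j'y$ and
$$g_k(x):=ks+h-h^2\sum_{l=2}^{M-1}\theta_l(y/h)\,|k-l|\qquad(k\in D),$$
where the last term is omitted for $h\le0$. That term is positively homogeneous of degree two in $(y,h)$ and smooth for $(y,h)\ne0$. Hence $g\in\mathcal G(a)$.

Suppose that two indices of $D$ are active at a small $x\ne0$. Then $s=O(|(y,h)|^2)$ and $\omega(y)\le h+O(|(y,h)|^2)$. It follows that $h>0$ and $\omega(y/h)\le1+o(1)$.

The expression for $g_k(x)$ is concave and piecewise affine in $k\in[1,M]$. Its kinks are exactly the $l$ with $\lambda_l(y/h)>0$. Thus the smallest and largest active indices of $D$ are consecutive among the kinks and the endpoints $1,M$. This gives conditions 1 and 2.

If $M+j$ is also active, then $w_j'y=\omega(y)=h(1+o(1))$. Hence $\phi(y/h)=\gamma(y/|y|)\in e_j$, which gives condition 3.

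**From a system to a null-homotopy.** Apply Lemma 4 with $d=(0,0,1)$, so that $W$ is the $s$-axis. Fix a closed disc $Y\subset\mathbb R^2$ centered at $0$, with $\omega\ge2$ on its boundary. Let $v\in V\cap[a_1,a_2]$. For small $h>0$ and $y\in Y$, put
$$z(y):=(0,hy,h),\qquad x(y):=z(y)+u_v(z(y)),$$
$$\psi(y):=\frac1h\Big(\max_jg_{M+j}(x(y))-\max_{k\in D}g_k(x(y))\Big).$$
The function $\psi$ is continuous, and $x(y)/h\to(0,y,1)$ uniformly as $h\downarrow0$. In particular, $\psi\to\omega-1$ uniformly. Fix $h$ so small that:

- $\psi(0)<0$, and $\psi>0$ on $\operatorname{bd}Y$;
- $\gamma(y/|y|)\in e_j$ whenever $\psi(y)=0$ and $M+j\in I(x(y))$.

Let $\Omega:=\{y\in Y:\psi(y)\le0\}$ and $y\in\Omega$. The dissection $\mathcal S_g(z(y))$ has breakpoints $1=l_0<\dots<l_{r+1}=M$. Its first member occurs at $x(y)$. By (7), the others occur at larger values of $s$.

Near the origin, $\max_{k\in D}g_k-\max_jg_{M+j}$ increases with $s$. Thus every member of this dissection has the form $I(x)\cap D$ with $I(x)$ admissible. Conditions 1 and 2 give $r\ge1$ and $\sigma_{l_1}\supset\dots\supset\sigma_{l_r}$. Put $\sigma(y):=\sigma_{l_1}$.

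By the refinement property in Lemma 4, the breakpoints at $y$ remain breakpoints nearby. Hence $\sigma(\tilde y)\supset\sigma(y)$ for $\tilde y\in\Omega$ near $y$. The sets $\{y\in\Omega:\alpha\in\sigma(y)\}$, indexed by the vertices $\alpha$ of $K$, therefore form an open cover of $\Omega$. A subordinate partition of unity defines a continuous map $\phi:\Omega\to|K|$ with $\phi(y)\in\sigma(y)$.

On $\{\psi=0\}$, condition 3 shows that $\phi(y)$ and $\gamma(y/|y|)$ lie in a common edge. The two maps are thus linearly homotopic there. By homotopy extension, the restriction of $\gamma(y/|y|)$ to $\{\psi=0\}$ extends over $\Omega$.

Glue this extension to $\gamma(y/|y|)$ on $\{\psi\ge0\}$. The result is a continuous map $Y\to|K|$ with boundary loop $\gamma$. This proves (∗). ∎

## References

- [Bo'67] Borsuk, K.: *Theory of Retracts.* PWN, Warsaw, 1967.
- [Ca'26] Camacho, J.: Calmness modulus of parameterized convex constraint systems: exact closed-form formulas via second-order admissibility. arXiv:2611.06224 (2026).
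- [CHLP'16] Cánovas, M.J., Henrion, R., López, M.A., Parra, J.: Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J. Optim. Theory Appl. **169**, 925–952 (2016), and the presentation of the same title.
- [CLPT'14] Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Calmness of the feasible set mapping for linear inequality systems. Set-Valued Var. Anal. **22**, 375–389 (2014).
- [DRS'10] De Loera, J.A., Rambau, J., Santos, F.: *Triangulations: Structures for Algorithms and Applications.* Springer, Berlin, 2010.
- [ERS'19] Eberhard, A., Roshchina, V., Sang, T.: Outer limits of subdifferentials for min-max type functions. Optimization **68**, 1391–1409 (2019). Statement numbers refer to arXiv:1701.02852.
- [FHKO'10] Fabian, M.J., Henrion, R., Kruger, A.Y., Outrata, J.V.: Error bounds: necessary and sufficient conditions. Set-Valued Var. Anal. **18**, 121–149 (2010).
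- [JR'13] Jaume, R., Rote, G.: Recursively-regular subdivisions and applications. arXiv:1310.4372 (2013).
- [LMY'18] Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. **171**, 463–487 (2018).
- [Ro'95] Rotman, J.J.: *An Introduction to the Theory of Groups*, 4th ed. Springer, New York, 1995.
- [Sc'28] Schönhardt, E.: Über die Zerlegung von Dreieckspolyedern in Tetraeder. Math. Ann. **98**, 309–312 (1928).
- [Wh'34] Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. **36**, 63–89 (1934).
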